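\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\renewcommand\phi{\varphi}
\renewcommand\epsilon{\varepsilon}
\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\DeclareMathOperator\QM{QM}
\DeclareMathOperator\conv{conv}
\DeclareMathOperator\diag{diag}
\DeclareMathOperator\Tr{Tr}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Thm}[equation]{Theorem}
\newtheorem{Prop}[equation]{Proposition}
\newtheorem{Lemma}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[equation]{Definition}
\newtheorem{Ex}[equation]{Example}
\newtheorem{Rem}[equation]{Remark}

\begin{document}
\title{Quadratic Images and Projections of Spectrahedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask for which semialgebraic sets every quadratic image has a closed convex hull that is the projection of a spectrahedron. We prove that all subsets of the plane have this property. Our main result concerns a compact body in $\R^3$ with connected boundary, defined by a general polynomial of degree at least four. Such a body has the property if and only if it is convex. If it is convex, then a single level of the Lasserre hierarchy is exact for all quadratic objective functions, convex or not.
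\end{abstract}
\maketitle

\section{Introduction}
Minimizing a quadratic function over a set $S\subseteq\R^n$ amounts to minimizing a linear function over the convex hull of the points $(x,xx^t)$, $x\in S$. If the closure of this hull is the projection of a spectrahedron, then all quadratic optimization problems over $S$ become semidefinite programs with one common feasible set.

Few sets are known to have this property. Ellipsoids have it by the S-lemma \cite{PT}, and so do ellipsoids cut by a half-space, by Sturm and Zhang \cite{SZ}. Gouveia and Netzer \cite[Corollary 3.17]{GN} derived it for polyhedra in $\R^3$ from a theorem of Diananda; see also Anstreicher and Burer \cite{AB}. Planar sets have been treated case by case, recently by Zhang, Ouyang and Yang \cite{ZOY}. In all these examples the boundary consists of pieces of degree at most two. For curves there is no such restriction, by Scheiderer \cite{S2}.

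Several negative results limit what can be expected. Bodirsky, Kummer and Thom \cite{BKT} showed that the property fails for a simplex in $\R^4$. Scheiderer \cite{S3} showed that its analogue for quartic functions fails for the ball in $\R^3$. Blekherman, Smith and Velasco \cite{BSV} proved that squares of linear forms account for all nonnegative quadrics on a hypersurface only if its degree is at most two.

We show that in dimensions two and three the degree of the boundary is no obstacle. In Section~\ref{plane} we prove that \emph{every semialgebraic subset of $\R^2$} has the property.

Our main result, Theorem~\ref{main}, concerns a compact body $K=\{g\geq0\}\subseteq\R^3$ with connected boundary, where $g$ is general of degree at least four. It says that \emph{$K$ has the property if and only if $K$ is convex}. For convex $K$ we prove more in Section~\ref{space}: every quadratic polynomial nonnegative on $K$ equals $\sigma_0+\sigma_1g$, with sums of squares whose degree depends only on $g$. The finite convergence theorem of Nie \cite{Nie} applies to generic objectives. A uniform bound also has to cover objectives whose minimizers collide or spread out along a curve, and this is the main difficulty. The curvature criteria of Helton and Nie \cite{HN} do not apply, since our hull in $\R^9$ has many five-dimensional faces.

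The converse is proved in Section~\ref{obst}. It grows out of the observation of Gouveia and Netzer \cite[Theorem 4.3]{GN} that a cusp can prevent Lasserre relaxations from being exact. A single cusp is harmless for other lifts. A general non-convex body, however, has a whole family of plane sections with a cusp, and no lift can deal with all of them.

\section{Notation}\label{not}
For $S\subseteq\R^n$ let $P(S)$ be the cone of polynomials of degree at most two that are nonnegative on $S$. By \cite[Propositions 3.3 and 3.10]{GN}, $P(S)$ is the projection of a spectrahedron if and only if $\overline{\conv(f(S))}$ is one for every quadratic polynomial map $f$. Projections of spectrahedra are stable under finite sums, finite intersections and linear preimages. We write $\QM(g)_k$ for the set of all $\sigma_0+\sigma_1g$, where the $\sigma_i$ are sums of squares of polynomials of degree at most $k$.

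We use the following known results.
\begin{itemize}
\item The closed convex hull of a semialgebraic set of dimension at most one is the projection of a spectrahedron \cite{S2}. Hence so is the cone of polynomials of bounded degree that are nonnegative on it.
\item Let $q_0$ be an indefinite quadratic form. If a quadratic form $q$ is nonnegative on $\{q_0=0\}$, then $q-\lambda q_0\succeq0$ for some $\lambda\in\R$. If $q$ is nonnegative on $\{q_0\geq0\}$, one can take $\lambda\geq0$ (the S-lemma \cite{PT}).
\item A nonnegative quartic polynomial on $\R^2$ is a sum of three squares of quadratic polynomials (Hilbert).
\item If $\{g\geq0\}$ is compact, every symmetric matrix polynomial that is positive definite on it equals $S_0+gS_1$, with sums of hermitian squares $S_i$ (Scherer and Hol \cite{SH}, together with Schm\"udgen \cite{Sch}).
\end{itemize}

\section{Sets in the plane}\label{plane}
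We identify $x\in\R^2$ with $(1,x)\in\R^3$. A quadratic polynomial $q$ then becomes a quadratic form, with bilinear form $q(a,b)$. The set $\{q<0\}$ is connected in the projective plane. If $q\in P(S)$ vanishes at an interior point of $S$, then $q\succeq0$.

\begin{Lemma}\label{convex}
If $C\subseteq\R^2$ is compact, convex and semialgebraic, then $P(C)$ is the projection of a spectrahedron.
\end{Lemma}
\begin{proof}
We may assume that $C$ has an interior point $o$. The cone
$$Q=\{q\mid q(x)\geq0\text{ and }q(o,x)\geq0\text{ for all }x\in\partial C\}$$
is the projection of a spectrahedron. Its elements satisfy $q(o,o)\geq0$, so $Q\subseteq P(C)$. It suffices to write each indefinite $q\in P(C)$ as an element of $Q$ plus a positive semidefinite form.

If $q$ has only one positive eigenvalue, then $C$ lies in one of the two convex halves of $\{q\geq0\}\subseteq\R^3$. There $q(a,b)\geq0$, so $q\in Q$. Otherwise $q$ has signature $(2,1)$, and $\{q<0\}=N\cup-N$ for an open convex cone $N$. Choose linear forms $\ell_1,\ell_2\geq0$ on $C$, with $\ell_1<0$ on $N$ and $\ell_2<0$ on $-N$. Then $q\geq0$ wherever $\ell_1\ell_2\geq0$. So $q-\lambda\ell_1\ell_2\succeq0$ for some $\lambda\geq0$, and $\ell_1\ell_2\in Q$.
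\end{proof}

Let $\gamma$ be a compact semialgebraic convex arc. Assume that it is analytic with nonzero curvature away from its endpoints, and that its tangent turns by less than $\pi/2$. Let $\gamma^*$ be the arc of its tangent lines, viewed as unit vectors in the dual of $\R^3$. We call $\gamma$ \emph{short} if every quadratic form, restricted to $\gamma$ or to $\gamma^*$, vanishes identically or has at most five zeros. Here inner zeros are counted with multiplicity and endpoints once.

Every such arc can be cut into finitely many short ones. Indeed, on a small one-sided neighborhood of any point, the restricted forms have a basis of at most six Puiseux series with distinct orders. The Wronskians of all subfamilies of this basis have no zeros near the point, except possibly at the point itself. Rolle's theorem now gives the bound, since a function vanishing at the point involves at most five basis elements. Compactness finishes the argument.

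\begin{Lemma}\label{cap}
Let $\gamma$ be a short arc with endpoints $e_0,e_1$, and let $\Delta$ be the triangle bounded by its chord and its two end tangents. Let $C\subseteq\Delta$ be compact, convex and semialgebraic, with the open arc in its interior. Let $S$ be the closure of $C\setminus\conv(\gamma)$. Then $P(S)$ is the projection of a spectrahedron.
\end{Lemma}
\begin{proof}
Put $Q_i=\{q\in P(\partial S)\mid q(e_i)=0\}$. If $q\in Q_i$ were negative somewhere on $S$, its negative set would be the inside of an ellipse contained in $S$ and passing through the vertex $e_i$ of $\Delta$. This is impossible, so $Q_i\subseteq P(S)$. We claim that $P(S)=P(C)+Q_0+Q_1$, which proves the lemma.

Otherwise some $q$ spanning an extreme ray of $P(S)$ is positive at $e_0,e_1$ and negative at an interior point $b$ of $\conv(\gamma)$. It is positive on the connected interior of $S$, and $C=\conv(S)$. So the components of $\{q>0\}$ are not all convex, and $q$ has signature $(2,1)$. We will find an affine $v\neq0$ with $q-v^2\in P(S)$, contradicting extremality.

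The zeros of $q$ on $\gamma$ have even orders, with sum at most four. Near a zero of order $2j$, the function $q$ is comparable on $S$ to $s^{2j}+t$. Here $s$ is arc length measured from the zero, and $t$ is the distance from $\gamma$. If $q$ has no other zeros in $S$, a small multiple of the equation of a chord or a tangent can therefore serve as $v$.

Now let $a\in S\setminus\gamma$ be a zero. The sets $S$ and $C$ agree near $a$. Hence $q(a,b)>0$, and $q\leq0$ on the projective line through $a$ and $b$ outside the segment $[a,b]$. A second such zero $a'$ would lie on the same half of the null cone as $a$. Then $q(a,a')<0$, which is impossible because $q\geq0$ on $C$ near $a$. So $a$ is unique. The differential of $q$ at $a$ is nonnegative on $C-a$, and the quadratic part of $q$ is positive on its kernel. So $q(x)\geq c|x-a|^2$ on $C$ near $a$, for some $c>0$. If the orders on $\gamma$ sum to at most two, a line through the zeros again gives $v$.

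Suppose finally that they sum to four. Parametrize $\gamma$ by arc length, put $F=q(\gamma)$, and consider
$$h=q(\gamma)q(\gamma')-q(\gamma,\gamma')^2=F\,q(\gamma')-F'^2/4 .$$
This is the adjugate form of $q$ evaluated on $\gamma^*$, up to a positive factor. At a zero of $F$ we have $q(\gamma')>0$. We also have $q(\gamma,\gamma'')<0$, since $\gamma''$ points out of $S$, and so $F''/2<q(\gamma')$. Thus $h$ vanishes there to the same order as $F$ and is positive nearby. Each end tangent meets the line through $a$ and $b$ at a point where $q\leq0$, so $h\leq0$ at both ends. This gives at least six zeros of $h$, although $\gamma$ is short.
\end{proof}

\begin{Thm}\label{planethm}
For every semialgebraic set $S\subseteq\R^2$ and every quadratic polynomial map $f\colon\R^2\to\R^m$, the set $\overline{\conv(f(S))}$ is the projection of a spectrahedron.
\end{Thm}
\begin{proof}
The cone $P(S)$ depends only on the closure of $S$ in the projective plane, and $P$ turns unions into intersections. Using three affine charts, we may assume that $S$ is compact. Up to a set of dimension at most one, $S$ is a finite union of bands $\{\alpha(x)\leq y\leq\beta(x)\}$ over compact intervals, with $\alpha<\beta$ in the interior. After subdividing, each of the two graphs is a segment or a short arc.

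If $\alpha$ is strictly concave and $\beta$ is strictly convex, cut the band along a separating line and subdivide again. Convex bands are covered by Lemma~\ref{convex}. Up to reflection, it remains to treat convex $\alpha$ and strictly convex $\beta$. The part of the band below a non-vertical end tangent of $\beta$ is convex. The part above both end tangents is covered by Lemma~\ref{cap}.
\end{proof}

\section{Degree bounds for convex bodies}\label{space}
Let $g\in\R[X_1,X_2,X_3]$ have degree $d\geq4$. Throughout this section $K=\{g\geq0\}$ is compact and convex, and its boundary $M=\{g=0\}$ is smooth with positive Gaussian curvature.

At each $p\in M$ there are \emph{adapted} affine coordinates $(z,x_3)$, with $z=(z_1,z_2)$. In them $p=0$, and $K$ is locally given by $x_3\geq\phi(z)$, with $\phi=|z|^2+O(|z|^3)$. Every binary cubic is a harmonic cubic plus a multiple of $|z|^2$. So there is a unique linear form $\ell$ such that
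$$E=x_3-|z|^2-x_3\ell(z)\quad\text{satisfies}\quad E|_M=E_3(z)+E_4(z)+O(|z|^5),$$
with $E_j$ homogeneous of degree $j$ and $E_3$ harmonic. We impose two conditions. Both hold for general $g$, by Lemma~\ref{general}.
\begin{itemize}
\item[(G1)] The complex projective surface defined by $g$ is nonsingular and contains no smooth conic.
\item[(G2)] At each point with $E_3=0$, the form $E_4$ is not divisible by $|z|^2$. Moreover, if $E+ax_3^2\geq0$ on $M$ near such a point, then $E_4+a|z|^4$ is positive definite and not a square.
\end{itemize}

\begin{Thm}\label{bound}
If (G1) and (G2) hold, then $P(K)\subseteq\QM(g)_k$ for some $k$.
\end{Thm}

\subsection{From Local to Global Representations}
We will show that every sequence of extreme elements of $P(K)$ has a subsequence that lies in one $\QM(g)_k$. The plan follows Scheiderer's treatment of curves \cite{S2}, with sequences in place of real closed fields. Proposition~\ref{glue} is a uniform version of his local-global principle \cite{S1}.

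From now on, all functions and numbers may depend on an index $n\to\infty$, which we suppress. The polynomial $g$ is fixed. We pass to subsequences without comment. A polynomial is \emph{bounded} if its degree and coefficients are bounded in $n$. A real analytic function is \emph{bounded near $p$} if it extends holomorphically, with a uniform bound, to a fixed complex neighborhood of $p$. Bounded objects $F$ have limits $\bar F$, by Montel's theorem. Neighborhoods, numbers of squares, the constants $c,C,\epsilon$, and those implied by $\lesssim$, are independent of $n$. We often use that linear maps between fixed finite dimensional spaces have bounded right inverses if their limit is surjective.

\begin{Def}
A bounded function $F$ on a surface is \emph{tame at $p$} if $F=u_1^2+u_2^2+\sigma$ near $p$. A bounded function on $\R^3$ is \emph{$K$-tame at $p$} if
$$F=u_1^2+u_2^2+u_3^2+\sigma_0+\sigma_1g$$
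near $p$. In both cases the $u_i$ are bounded, and $p$ is an isolated common complex zero of the $\bar u_i$. The functions $\sigma,\sigma_0,\sigma_1$ are sums of squares of bounded functions.
\end{Def}

Such a map $u=(u_i)$ is a branched cover of fixed degree over a fixed ball around $0$. For a coordinate $x_j$, the monic polynomial $\Pi_j(T,s)=\prod_{x'\in u^{-1}(s)}(T-x'_j)$ has coefficients that are bounded and holomorphic in $s$. It satisfies $\Pi_j(x_j,u)=0$. Putting $\chi_j=\Pi_j(x_j,0)$, we obtain bounded monic polynomials $\chi_j\in\R[x_j]$ with
\begin{equation}\label{char}
\chi_j=\sum_iB_{ji}u_i,\qquad B_{ji}\text{ bounded near }p.
\end{equation}

\begin{Prop}\label{glue}
Let $F$ be a bounded polynomial. Suppose that $\bar F$ is positive on $K$ except at finitely many points, at each of which $F$ is $K$-tame. Then $F\in\QM(g)_k$ for some $k$ independent of $n$.
\end{Prop}
\begin{proof}
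Multiply the polynomials \eqref{char} belonging to the different exceptional points. This gives $\chi=(\chi_1,\chi_2,\chi_3)^t$, with $\chi_j\in\R[X_j]$ monic and $\chi=Bu$ near each of these points. Write $|\chi|^2=\chi^t\chi$, and let $\Lambda\subseteq\C^3$ be the finite set where $\bar\chi=0$.

We claim that for small $\epsilon>0$, near $\Lambda$,
$$F-\epsilon|\chi|^2=\sum v_i^2+g\sum \tilde v_i^2,$$
with bounded holomorphic functions that commute with complex conjugation. At an exceptional point, replace $u$ by $(I-\epsilon B^tB)^{1/2}u$. At any other point of $\Lambda\cap K$, take a square root. At the remaining points use $4h=(h+1)^2-(h-1)^2$. Here write $-1=g\cdot(1/\sqrt{-g})^2$ at real points, and $-1=(\pm i)^2$ at pairs of non-real points.

Replace the $v_i,\tilde v_i$ by their Hermite interpolants modulo $(\chi_1^3,\chi_2^3,\chi_3^3)$. These are bounded real polynomials, by Hermite's integral formula in each variable. We obtain a bounded $\sigma$ in a fixed $\QM(g)_{k_0}$ with
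\begin{equation}\label{cong}
F-\sigma=\epsilon|\chi|^2+\sum_ja_j\chi_j^3 .
\end{equation}
The polynomials $a_j$ can be taken bounded, by division with remainder.

In particular $\bar F>\bar\sigma$ on a punctured neighborhood of $\Lambda\cap K$. Choose $c>0$ with $c|\bar\chi|^8<1$ on $K$, and replace $\sigma$ by $(1-c|\chi|^8)^{2m}\sigma$. This preserves the form of \eqref{cong}. For a large fixed $m$ it gives $\bar F>\bar\sigma$ on all of $K\setminus\Lambda$. Now
$$F-\sigma=\chi^tD\chi,\qquad D=\diag(\epsilon+a_j\chi_j)+C(|\chi|^2I-\chi\chi^t).$$
On $\Lambda\cap K$ we have $\bar D=\epsilon I$. Elsewhere on $K$, the second summand of $\bar D$ is positive semidefinite with kernel $\R\bar\chi$, and the first is positive on this kernel. By compactness, $\bar D\succ0$ on $K$ for large $C$.

Take a small simplex around $\bar D$ in a fixed finite dimensional space of symmetric matrix polynomials containing all $D$. Apply the matrix Positivstellensatz to its vertices. For large $n$ the simplex contains $D$, so $D=S_0+gS_1$ with bounded degrees.
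\end{proof}

\begin{Lemma}\label{solid}
Let $F$ be a bounded polynomial such that $F|_M$ is tame at $p$. If the inward normal derivative of $\bar F$ at $p$ is positive, then $F$ is $K$-tame at $p$.
\end{Lemma}
\begin{proof}
The function $t=x_3-\phi(z)$ is $g$ times a positive analytic function. Write $F=F(z,\phi(z))+t^2+t\lambda$. Then $\bar\lambda(p)>0$, and we can take $u_3=t$.
\end{proof}

\subsection{Local Representations on a Surface}
Let $F$ be bounded and nonnegative near a point $p$ of a surface. We call $p$ a \emph{simple} zero of $\bar F$ if it is an isolated real zero with nonzero Hessian. The splitting lemma and Weierstrass preparation then give bounded local coordinates $(\xi,y)$ with
\begin{equation}\label{morse}
F=\xi^2+e(y)\big(A(y)^2+\tilde A(y)^2\big).
\end{equation}
Here $\bar e(0)>0$, and $A,\tilde A$ are bounded polynomials. The polynomial $A$ is monic of some degree $k$, with $\bar A=y^k$ and $\deg\tilde A<k$. In particular \emph{$F$ is tame at a simple zero}.

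We call $k$ the \emph{length} of the zero. A bounded function $v$ satisfies $v^2\lesssim F$ near $p$ as soon as $A$ divides $v(0,y)$. These are $k$ linear conditions on $v$, which we call the \emph{contact conditions}. They converge to the condition that $\bar v$ lies in the ideal $(\bar\xi,\bar y^k)$, which is equivalent to $\bar v^2\lesssim\bar F$.

Next suppose that, in coordinates $z$ centered at $p$, the Taylor series of $\bar F$ begins with a positive definite quartic form $\Phi$. A \emph{rescaling} of $F$ consists of points $z_0\to0$ and numbers $0<\delta\to0$ such that $\delta^{-4}F(z_0+\delta\zeta)$ converges, locally uniformly on $\C^2$. Its limit $F_0$ is a nonnegative quartic polynomial with leading form $\Phi$. Taylor expansion at $z_0$ shows that, near $p$,
\begin{equation}\label{outer}
F(z)\gtrsim|z-z_0|^4\qquad\text{for }|z-z_0|\geq C\delta.
\end{equation}

\begin{Lemma}\label{tri}
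In this situation one of the following holds.
\begin{itemize}
\item[(a)] $F$ vanishes to order four at points $z_0\to0$.
\item[(b)] For some rescaling, $F_0$ has finitely many real zeros, all simple.
\item[(c)] For some rescaling, $F_0=w_0^2$, where $w_0=0$ is an ellipse.
\end{itemize}
\end{Lemma}
\begin{proof}
Choose $z_0$ in a small closed disc so that $\delta=\max_{j\leq3}\|D^jF(z_0)\|^{1/(4-j)}$ is minimal. Then $z_0\to0$ and $\delta\to0$. If $\delta=0$ we have (a). Otherwise we have a rescaling. If $F_0$ vanished to order four at $\zeta_0$, then $z_0+\delta\zeta_0$ would contradict minimality. So all real zeros of $F_0$ have nonzero Hessian. They form a bounded set. If there are infinitely many, the quadratic polynomials in a representation of $F_0$ as a sum of squares have a common factor defining an ellipse.
\end{proof}

The next lemma handles colliding minimizers by reducing them to Hilbert's theorem.

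\begin{Lemma}\label{quartic}
If (a) or (b) holds, then $F$ is tame at $p$.
\end{Lemma}
\begin{proof}
We first find bounded quadratic polynomials $q_1,q_2$, with $q_i^2\lesssim F$ near $p$, whose limits are coprime quadratic forms. In case (a) take $q_i=(z_i-z_{0,i})^2$.

In case (b), let $Z$ be the finite scheme defined by the limits of the contact conditions at the zeros of $F_0$. Let $W$ be the space of polynomials of degree at most two vanishing on $Z$. By Hilbert's theorem $F_0=\sum v_i^2$, and necessarily $v_i\in W$. If $Z\neq\emptyset$, the $v_i$ have no common factor, since the zeros are simple. So $Z$ is contained in a complete intersection of two conics. Hence $Z$ imposes independent conditions on conics, and $\dim W\geq2$.

Suppose that the quadratic parts of the elements of $W$ have a common complex projective zero. It is not real, since $\Phi$ is definite. So these parts are all multiples of one definite form, and $W$ contains an affine $l\neq0$. But then $W$ contains a multiple of $l$ of degree two whose quadratic part has a real zero, a contradiction. Thus $W$ contains two elements with coprime quadratic parts.

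By independence of the conditions, these two elements are limits of quadratic polynomials $r_1,r_2$ satisfying the contact conditions of $\delta^{-4}F(z_0+\delta\zeta)$. Put $q_i=\delta^2r_i((z-z_0)/\delta)$. The estimate $q_i^2\lesssim F$ holds for $|z-z_0|\leq C\delta$ by construction, and elsewhere near $p$ by \eqref{outer}.

Now put $q=(q_1,q_2)^t$. We claim that
$$F=H+q^taq,$$
where $H$ is a bounded polynomial of degree at most four, and $a$ is a bounded symmetric matrix function with $a(0)=0$. Apply \eqref{char} to $q$ and divide $F$ by $\chi_1^2,\chi_2^2$. This reduces $F$ to a bounded polynomial modulo $(q_1,q_2)^2$. The ideal of two coprime binary quadratic forms contains all cubic forms, so its square contains all forms of degree at least five. We can therefore lower the degree step by step, with bounded coefficients, until it is at most four. Moving $q^ta(0)q$ into $H$ proves the claim. Note that $\bar H=\Phi$.

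Choose $\epsilon>0$ with $F\geq3\epsilon q^tq$, and a neighborhood of $p$ on which $\|a\|\leq\epsilon/2$. There $H-\epsilon q^tq\geq0$. This polynomial is also positive on the rest of $\R^2$, because its limit is a positive definite form. By Hilbert's theorem it is a sum of three squares, which are necessarily bounded. The remaining part of $F$ is $u^tu$, with $u=(\epsilon I+a)^{1/2}q$.
\end{proof}

Minimizers that spread out along a curve are handled by splitting off a square.

\begin{Lemma}\label{square}
Let $D$ be $M$ or a closed disc, and let $w,G$ be bounded near every point of $D$. Assume that $\bar w$ vanishes in $D$ exactly on a closed connected curve $\Gamma$ in the interior of $D$, with $d\bar w\neq0$ there. Assume that $\bar G|_\Gamma\not\equiv0$, and that $F=w^2+\eta G\geq0$ on $D$, where $0<\eta\to0$. Let $2k$ be the number of zeros of $\bar G|_\Gamma$, counted with multiplicity.

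Then there are $k$ affine conditions on a bounded function $\theta$, converging to Hermite interpolation conditions along $\Gamma$, with the following property. If $\theta$ satisfies them and $\tilde w=w+\eta\theta$, then for every large constant $c$,
\begin{equation}\label{split}
F=(1-c\eta)\tilde w^2+\eta\tilde F,\qquad \tilde F:=G-2w\theta-\eta\theta^2+c\tilde w^2\geq\tilde w^2\ \text{ on }D.
\end{equation}
The zeros in $D$ of the limit of $\tilde F$ are those of $\bar G|_\Gamma$, and they are simple.
\end{Lemma}
\begin{proof}
Clearly $\bar G\geq0$ on $\Gamma$. Near a zero of $\bar G|_\Gamma$ take coordinates $(w,y)$. The equation $\partial_wF=0$ has a solution $w=-\eta\psi(y)$ with $\psi$ bounded. With $\xi=w+\eta\psi(y)$ we get
$$F=(1+O(\eta))\xi^2+\eta R(y),$$
where $R\geq0$ is bounded and $\bar R=\bar G|_\Gamma$. Write $R=e(A^2+\tilde A^2)$ as in \eqref{morse}. We require that $A$ divide $\theta|_{\xi=0}-\psi$. Taken over all zeros, these are $k$ conditions.

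They imply $|\theta-\psi|\lesssim|\xi|+\sqrt R$. Since $\tilde w=\xi+\eta(\theta-\psi)$, the Cauchy--Schwarz inequality gives
$$\tilde w^2\leq\big((1+C\eta)|\xi|+C\eta\sqrt R\big)^2\leq\big((1+C\eta)^2+C^2\eta\big)(\xi^2+\eta R).$$
Hence $F\geq(1-C'\eta)\tilde w^2$, that is, $\tilde F\geq(c-C')\tilde w^2$ near the zeros. On the remaining compact part of $D$, the function $\bar G-2\bar w\bar\theta$ is positive where $\bar w=0$. So a large $c$ works there too. The last assertion follows because the limit of $\tilde F$ is at least $\bar w^2$ and equals $\bar G$ on $\Gamma$.
\end{proof}

\subsection{Proof of the Degree Bound}
\begin{proof}[Proof of Theorem~\ref{bound}]
The cone $P(K)$ is generated by its extreme rays, and globally nonnegative quadratics lie in $\QM(g)_1$. So let $f$ be a sequence of extreme elements, each negative somewhere, normalized so that $f\to\bar f\neq0$. It suffices to find a subsequence in a fixed $\QM(g)_k$. Extremality is used as follows.
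\begin{equation}\label{ext}
\text{There is no affine $v\neq0$ with $v^2\leq f$ on $M$.}
\end{equation}
Indeed, for small $\epsilon>0$ the polynomial $f-\epsilon v^2$ would be nonnegative on $M$ and negative at a point outside $K$. If it had a negative minimum inside $K$, it would be convex, and hence negative on a segment crossing $M$. So it would lie in $P(K)$, contradicting extremality.

By \eqref{ext}, $f$ has a zero on $M$. Note also that a quadratic polynomial nonnegative on a smooth convex body is globally nonnegative if it has a zero in the body with vanishing gradient. We distinguish four cases.

\smallskip
\emph{Case 1: $\bar f$ is negative somewhere.} Then all zeros of $\bar f$ in $K$ lie on $M$ and have positive inward derivative. Suppose there are infinitely many. Along some irreducible complex projective curve through infinitely many of them, the gradients of the homogenizations satisfy $\nabla\bar f=\mu\nabla g$. By (G1), $\mu$ is a regular section of $\mathcal O(2-d)$ on this curve. Hence $\mu=0$, a contradiction.

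Let $p$ be a zero of $\bar f|_M$ that is not simple. Then $\bar f|_M=O(|z|^4)$ in adapted coordinates. Comparing terms of order at most three shows that $E_3=0$ and that $\bar f$ is a positive multiple of some $E+ax_3^2$. By (G2), Lemma~\ref{tri} applies and its case (c) is excluded. So $f|_M$ is tame at every zero, by \eqref{morse} and Lemma~\ref{quartic}. Lemma~\ref{solid} and Proposition~\ref{glue} finish this case.

\smallskip
\emph{Case 2: $\bar f\geq0$ on $\R^3$, and $\bar f$ is not a square or has no zero on $M$.} If it has zeros on $M$, then $\bar f\geq v_1^2+v_2^2$, where $v_1=v_2=0$ defines a line. This line meets $M$ in two transversal points or in one point of ordinary tangency. So the zeros of $\bar f|_M$ are simple, of total length at most two. Some affine $v\neq0$ then satisfies all contact conditions. A small multiple of $v$ contradicts \eqref{ext}.

\smallskip
\emph{Case 3: $\bar f=\bar w^2$, where the plane $L=\{\bar w=0\}$ cuts $M$ in an oval $\Gamma$.} Choose an affine $w$ minimizing $\eta=\max_M|f-w^2|$, and write $f=w^2+\eta G$. Then $0<\eta\to0$, the quadratic $G$ is bounded, and we may assume $w\to\bar w$. If $\bar G=2\bar wv$ for an affine $v$, then $f-(w+\eta v)^2=o(\eta)$, contradicting minimality. So $\bar G|_L\neq0$, and $\bar G|_\Gamma\not\equiv0$ by (G1). Thus Lemma~\ref{square} applies with $D=M$.

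Suppose that $\bar G\geq0$ on $L$. Then it dominates a nonzero square on $L$. A line meets $\Gamma$ with total multiplicity at most two, so $k\leq2$. We can therefore choose $\theta$ affine, and \eqref{split} contradicts \eqref{ext}.

So $\bar G$ is negative somewhere on $L$. It is nonnegative on $K\cap L$, since $G\geq0$ on $K\cap\{w=0\}$. Its zeros in $K\cap L$ therefore lie on $\Gamma$ and have positive inward derivative. Choose a bounded polynomial $\theta$ satisfying the interpolation conditions. The limit of $\tilde F$ agrees with $\bar G$ on $L$. So $\tilde F$ is $K$-tame at these zeros, by \eqref{morse} and Lemma~\ref{solid}. In particular its limit is nonnegative on $K$ near them. After increasing $c$, the limit is positive at all other points of $K$. Now apply Proposition~\ref{glue} to $\tilde F$ and use \eqref{split}.

\smallskip
\emph{Case 4: $\bar f=x_3^2$ in adapted coordinates at some $p\in M$, after scaling.} Apply Lemma~\ref{tri} to $f|_M$. In case (a), the tangent plane at $z_0$ contradicts \eqref{ext}. So we have a rescaling of type (b) or (c). Pass to convergent adapted coordinates at the points $z_0$, so that $z_0=0$. Put $\kappa=1+\|E_3\|/\delta$, and consider the basis
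\begin{equation}\label{basis}
\delta^4,\quad\delta^3z_i,\quad\delta^2z_iz_j,\quad\delta x_3z_i,\quad x_3^2,\quad E/\kappa
\end{equation}
of the quadratic polynomials. Restrict it to $M$, substitute $z=\delta\zeta$ and divide by $\delta^4$. The limits are
$$1,\quad\zeta_i,\quad\zeta_i\zeta_j,\quad|\zeta|^2\zeta_i,\quad|\zeta|^4,\quad E_0 .$$
If $\kappa\to\infty$, then $E_0$ is a nonzero harmonic cubic. If $\kappa$ is bounded, then $\bar E_3=0$, and $E_0$ has leading form $\bar E_4/\bar\kappa$. By (G2), the leading form of $E_0$ is in both cases not divisible by $|\zeta|^2$. So the ten limits are linearly independent. Consequently, a quadratic polynomial that stays bounded under this rescaling has bounded coefficients in the basis \eqref{basis}. It is then a bounded polynomial, and it is $O((\delta+|z|)^4)$ on $M$ near $p$.

Affine functions are rescaled with the factor $\delta^{-2}$. Their basis $\delta^2,\delta z_i,x_3$ tends to the basis $1,\zeta_i,|\zeta|^2$ of a space $V$. The first nine limits above span the space $V^2$ generated by products of two elements of $V$.

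\smallskip
\emph{Case 4, type (b).} By Lemma~\ref{quartic}, $f|_M$ is tame at $p$. Suppose that $F_0\in V^2$. The S-lemma for the paraboloid then writes $F_0$ as a sum of squares from $V$. If $F_0$ has zeros, two of these functions are independent, and their span contains a nonzero affine function and a function with leading form $|\zeta|^2$. So the zeros have total length at most two. Some affine $v\neq0$ satisfies the rescaled contact conditions, and together with \eqref{outer} this contradicts \eqref{ext}.

So $E_0$ occurs in $F_0$. We can therefore write
$$f=\mu E+ax_3^2+\delta x_3l(z)+r(z),\qquad |\mu|\gtrsim1/\kappa\gtrsim\delta,$$
where $l$ is a bounded linear form, $\mu\to0$ and $a\to1$. The inward derivative $\lambda=\partial f/\partial x_3$, restricted to $M$, is
$$\lambda=\mu(1-\ell(z))+\delta l(z)+2a\phi=\mu(1+O(|z|))+2a\phi .$$
At a zero of $f|_M$ we have $\lambda\geq0$, and $\phi=O(\delta^2)$ by \eqref{outer}. This forces $\mu>0$. Hence $\lambda\geq0$ on a fixed neighborhood of $p$. Its limit $2\bar\phi$ has a simple zero, so $\lambda$ is a sum of bounded squares by \eqref{morse}. With $t=x_3-\phi$, the identity
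$$f=f(z,\phi(z))+t\lambda+at^2$$
shows that $f$ is $K$-tame at $p$. Proposition~\ref{glue} applies.

\smallskip
\emph{Case 4, type (c).} Here $F_0=w_0^2$, where $w_0\in V$ has leading form $|\zeta|^2$ and defines a circle $\Gamma$. Let $D$ be a closed disc around $0$ with $\Gamma$ in its interior. Choose an affine $w$ minimizing
$$\eta=\delta^{-4}\max_{z\in\delta D}\big|(f-w^2)(z,\phi(z))\big|,$$
and write $f=w^2+\eta G$. Then $0<\eta\to0$, and we may assume that the rescaled $w$ tends to $w_0$. The polynomial $G$ has a rescaled limit $G_0$. As in Case 3, minimality gives $G_0\notin w_0V$.

On $\Gamma$, the space $V^2$ restricts to the trigonometric polynomials of degree at most two, with kernel $w_0V$. The polynomial $E_0$ restricts to one of degree three or four. Thus $G_0|_\Gamma$ is a nonzero trigonometric polynomial of degree at most four. Lemma~\ref{square} applies to the rescaled functions, and $k$ is at most this degree.

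If $k\leq3$, the interpolation conditions can be met by a rescaled affine function, contradicting \eqref{ext}. So $k=4$. It follows that $E_0$ has degree four and occurs in $G_0$. Hence $\kappa$ is bounded, and $\partial\bar G/\partial x_3\neq0$ at $p$.

Four interpolation conditions on a circle can be met by a bounded quadratic polynomial $\theta(\zeta)$. Put $\Theta(z)=\delta^2\theta(z/\delta)$, and define polynomials $\tilde w,\tilde F$ on $\R^3$ by \eqref{split}, with $\Theta$ in place of $\theta$. They are bounded. On $M$ near $p$ and outside $\delta D$, we have $w\gtrsim(\delta+|z|)^2$, and so $|G|\lesssim w^2$ and $|\Theta|\lesssim w$. For large $c$ we therefore get
$$\tilde w^2\leq\tilde F\lesssim(\delta+|z|)^4$$
on a fixed neighborhood of $p$ in $M$. So the limit of $\tilde F|_M$ begins with a positive definite quartic form. Our rescaling is of type (b) for $\tilde F$, by Lemma~\ref{square}. By Lemma~\ref{quartic}, $\tilde F|_M$ is tame at $p$.

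The inward derivative of the limit of $\tilde F$ at $p$ equals that of $\bar G$, so it is nonzero. At a zero of $f|_M$ we have $\tilde w=0$, and hence $\nabla f=\eta\nabla\tilde F$. These zeros tend to $p$, so the derivative is positive. By Lemma~\ref{solid}, $\tilde F$ is $K$-tame at $p$. The limit of $\tilde w$ vanishes on $K$ only at $p$. After increasing $c$, the limit of $\tilde F$ is therefore positive on $K\setminus\{p\}$. Proposition~\ref{glue} and \eqref{split} complete the proof.
\end{proof}

\section{An obstruction for non-convex bodies}\label{obst}
We first check that our conditions hold for \emph{general} $g$, meaning all $g$ outside a nowhere dense semialgebraic subset of the polynomials of degree at most $d$. Condition (G2) is understood to refer to the points where adapted coordinates exist. We add one more condition.
\begin{itemize}
\item[(G3)] The Gaussian curvature of $M=\{g=0\}$ has nonzero differential wherever it vanishes. At all but finitely many of these points, the tangent plane cuts $M$ in a curve with an ordinary cusp.
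\end{itemize}

\begin{Lemma}\label{general}
For $d\geq4$, a general $g$ satisfies (G1), (G2) and (G3).
\end{Lemma}
\begin{proof}
A general surface is nonsingular. Smooth conics in projective three-space depend on eight parameters, and each imposes $2d+1\geq9$ conditions. This gives (G1).

Perturbations of $g$ produce every first order change of the $4$-jet of $M$ at a given point. So a semialgebraic condition of codimension $j$ on $4$-jets holds, for general $g$, on a subset of $M$ of dimension at most $2-j$. Vanishing of the curvature together with its differential has codimension three. Vanishing of the curvature without an ordinary cusp has codimension two. This gives (G3).

The condition $E_3=0$ has codimension two. Divisibility of $E_4$ by $|z|^2$ adds two conditions. Squares form a three-dimensional subset of the five-dimensional space of binary quartics. So the requirement that some $E_4+a|z|^4$ be a square adds at least one condition. Neither occurs for general $g$.

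At the remaining points with $E_3=0$, the $5$-jet can also be varied freely. Indeed, $x_3$ times cubic forms in $z$, and $E$ times linear forms in $z$, give all quintic leading terms, since $|z|^2$ and $E_4$ are coprime. There is exactly one $a$ for which $E_4+a|z|^4$ is nonnegative but not definite, and this form has finitely many real zero directions. If $E+ax_3^2\geq0$ on $M$ locally, its quintic term must vanish in these directions. This is a third condition, so it does not occur for general $g$.
\end{proof}

\begin{Prop}\label{cusp}
Let $K=\{g\geq0\}$ be a compact body with smooth connected boundary $M=\{g=0\}$ satisfying (G3). If $K$ is not convex, then $P(K)$ is not the projection of a spectrahedron.
\end{Prop}
\begin{proof}
Suppose it is. We begin with the necessary condition of Scheiderer \cite[Theorem 3.4]{S3}, using the argument he credits to Hanselka; compare also \cite{GPT}. By \cite[Lemma 3.2]{GN}, the lift can be given by a strictly feasible linear matrix polynomial $\mathcal A(f,y)$. By \cite[Proposition 3.1]{GN}, for every $x\in K$ there are $U(x)\succeq0$ and $r(x)\geq0$ with
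$$f(x)=\Tr\big(U(x)\mathcal A(f,y)\big)+r(x)\qquad\text{for all }(f,y).$$
Choose them semialgebraically in $x$. Every $f\in P(K)$ is then a sum of squares from the span of $\sqrt r$ and the entries of $U^{1/2}$. Only bounded functions can occur in such a sum. Let $W$ be the finite dimensional space of bounded functions in this span.

Let $L=\{v=0\}$ be a plane, and let $G$ be a quadratic polynomial nonnegative on $Z=K\cap L$. For each $\epsilon>0$ there is $\lambda$ with $G+\epsilon+\lambda v^2\in P(K)$. The sums of squares from a finite dimensional space of real functions form a closed cone. So $G|_Z$ is a sum of squares from $W|_Z$.

The set of points of $M$ at which $K$ is locally convex with positive curvature is open and nonempty. By Hadamard's theorem it is not all of $M$. By (G3), its boundary contains an arc on which the curvature $t$ vanishes and $dt\neq0$. Let $p$ be a general point of this arc. By Puiseux's theorem with parameters \cite{Paw}, on each side of the arc near $p$, every $e\in W$ is a convergent series in a root of $|t|$ and a coordinate along the arc. Hence
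\begin{equation}\label{lip}
|e(a)-e(b)|\leq C|a-b|\qquad\text{for $a,b\in M$ near $p$ with }t(a)=t(b)\neq0.
\end{equation}

By (G3), there are affine coordinates $(x,y,x_3)$ at $p$ in which $K$ is locally given by
$$x_3\geq y^2-x^3+O\big(|y|(x^2+y^2)+x^4\big).$$
After scaling $t$, we have $\partial t/\partial x=1$ at $p$. Take $L=\{x_3=0\}$. Near $p$, the set $Z$ satisfies $|y|\leq2|x|^{3/2}$. By Young's inequality there is $c>0$ such that
$$G_s=x^2+y^2+sy+cs^4$$
is nonnegative on all of $Z$ for small $s>0$.

Let $e$ be a vector of functions from $W$ that restricts to a basis of $W|_Z$. Then $G_s=|B_se|^2$ on $Z$, for square matrices $B_s$. These are bounded as $s\to0$, because $G_s$ is bounded on $Z$. The two branches of the cusp $M\cap L$ contain points $a_\pm$ with $t(a_\pm)=s^2$. Their coordinates are $x=s^2+O(s^3)$ and $y=\pm s^3+O(s^4)$. So \eqref{lip} gives
$$\sqrt{G_s(a_+)}-\sqrt{G_s(a_-)}=O(s^3).$$
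But the left side equals $(\sqrt{c+2}-\sqrt c+o(1))s^2$, a contradiction.
\end{proof}

\begin{Thm}\label{main}
Let $g\in\R[X_1,X_2,X_3]$ be general of degree $d\geq4$. Suppose that $K=\{g\geq0\}$ is nonempty and compact, with connected boundary. Then the following are equivalent:
\begin{itemize}
\item[(i)] $K$ is convex.
\item[(ii)] Some $\QM(g)_k$ contains all quadratic polynomials nonnegative on $K$.
\item[(iii)] For every quadratic polynomial map $f\colon\R^3\to\R^m$, the set $\conv(f(K))$ is the projection of a spectrahedron.
\end{itemize}
\end{Thm}
\begin{proof}
By Lemma~\ref{general} we may assume (G1)--(G3). If $K$ is convex, its curvature cannot change sign, so it is positive by (G3). Theorem~\ref{bound} then gives (ii). If (ii) holds, then $P(K)$ is a linear section of $\QM(g)_k$, and hence the projection of a spectrahedron. This gives (iii). Finally, (iii) implies (i) by Proposition~\ref{cusp}.
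\end{proof}

\begin{Ex}
For even $d\geq4$, every sufficiently small general perturbation of $1-|X|^2-|X|^d$ of degree $d$ satisfies (ii). In contrast, a small general perturbation of the quartic $16(X_1^2+X_2^2)-(|X|^2+3)^2$ defines a solid torus $K$. For this body, $\conv\{(x,xx^t)\mid x\in K\}$ has no semidefinite lift.
\end{Ex}

\begin{Rem}
Our proof gives no explicit value for $k$. We have not determined whether (iii) holds for every smooth convex semialgebraic body in $\R^3$, without the genericity assumption. The positive result also does not extend as it stands to higher dimensions, since Lemma~\ref{quartic} relies on Hilbert's theorem in two variables.
\end{Rem}

\end{document}
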